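# Superlinear Volume Growth Suffices for Stable Distributed Particle Filtering on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers particle filtering on a prescribed network of $m$ processors, each of which holds $M$ particles and passes them only to its neighbors. The question is on which networks a bounded $M$ attains the centralized mean squared error $O(1/(mM))$ uniformly in time. Existing guarantees require a large spectral gap, and the standard local exchange filter is known to fail on a ring. We show that no expansion is needed. On every connected bounded-degree network whose balls of radius $r$ contain at least $r^{1+\epsilon}$ nodes, for $r$ up to a power of $\log m$, a constant $M$ suffices. This covers binary trees, fractals and irregular meshes. Without any growth assumption, $M=O(\log^2 m)$ suffices. The filter lets each particle follow a random itinerary that is hard to predict at every time scale. The growth exponent one is the exact threshold: under linear growth, every local weight-conserving rule needs $M=\Omega(\log m)$. We also show that no predetermined sequence of doubly stochastic exchange matrices succeeds on trees.

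## I. Introduction

Particle filters, or sequential Monte Carlo (SMC) methods, are a basic tool for inference in state-space models [1], [2], and they have recently been analyzed as samplers for language models guided by process rewards [3], [4]. Their main theoretical property is stability. Under standard mixing conditions, $N$ particles give mean squared error $O(1/N)$ however long the filter runs [2].

Stability comes from resampling, which couples all particles and is therefore hard to distribute. Bolić et al. [5] proposed to resample within each processor and to exchange particles between neighbors. Whiteley, Lee and Heine [6] introduced the general αSMC framework and asked how far interaction can be reduced while stability remains provable. For parallel computing, the relevant regime has $M$ particles on each of $m$ processors, with $M$ fixed and $m\to\infty$.

Two results are known in this regime. Heine and Whiteley [7] proved that local exchange on a ring does not attain the Monte Carlo rate uniformly in time. Sen [8] proved that a fixed doubly stochastic matrix attains it if its spectral gap is close enough to one. These results leave open which prescribed networks admit a stable local filter.

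This paper answers the question at the level of growth exponents. The deciding quantity is the number of nodes within distance $r$ of a node. Table I compares the results.

**Table I. Comparison with the most closely related results.**

| Work | Network | Rule | Time-uniform error $O(1/(mM))$ |
|---|---|---|---|
| [6] | Not prescribed | Adaptive αSMC | Yes, if the effective sample size is kept of order $mM$ |
| [7] | Ring | Local exchange | No, for fixed $M$ |
| [8] | Large spectral gap | Fixed matrix | Yes |
| This paper | Growth at least $r^{1+\epsilon}$ | Algorithm 1 | Yes, with $M=O(1)$ |
| This paper | Any connected network | Algorithm 1 | Yes, with $M=O(\log^2m)$ |
| This paper | Growth $O(r)$ | Any local rule | Requires $M=\Omega(\log m)$ |
| This paper | Any tree | Predetermined doubly stochastic αSMC | No, for fixed $M$ |

All our statements concern networks of bounded degree. The contributions are the following.

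- We give a local filter whose particles follow random itineraries, and bound its error by the collision probabilities of two itineraries. Its bounds for likelihood estimation and sampling need no forgetting assumption.
- We construct a suitable itinerary on every network of superlinear growth. The construction uses no symmetry, no isoperimetric inequality and no upper bound on volumes.
- We prove two lower bounds. The first shows that the growth exponent cannot be lowered to one, even with global knowledge of all weights. The second shows that a predetermined doubly stochastic schedule cannot give our result.

Section II reviews related works. Sections III and IV state the model and the problem. Section V presents the filter, Section VI treats general networks, and Section VII gives the lower bounds. Section VIII concludes. All proofs are in the appendices.

## II. Related Works

The αSMC algorithm [6] replaces global resampling by multiplication with a stochastic matrix, and it is stable whenever its effective sample size stays proportional to $N$. The adaptive rules of [6] enforce this, but they are not confined to a given sparse graph. Island filters [9] resample whole populations, and butterfly resampling [10] uses logarithmically many stages of interaction. Míguez and Vázquez [11] prove uniform convergence of a local exchange filter under a moment hypothesis on its weights, which is assumed and not derived. Heine and Whiteley [7] express the asymptotic variance through collisions of two Markov chains. We use the same viewpoint in a non-asymptotic form.

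Several ingredients come from elsewhere. Paths that are less predictable than a simple random walk were introduced by Benjamini, Pemantle and Peres [12] and refined by Häggström and Mossel [13], in order to study percolation on lattices. Our Lemma 1 is a finite variant of their one-dimensional constructions. An itinerary is a lifted Markov chain [14], except that its location need not be exactly uniform. Keeping a fixed number of weighted particles in each region is the principle of weighted ensemble sampling [15]. The repeated contraction in Lemma 6 follows the pattern of Alon et al. [16]. The quadratic form in the proof of Theorem 4 is modeled on the Green function argument of Carmona and Hu [17] for directed polymers.

The main new step is Theorem 3, which produces sufficiently unpredictable and well spread paths on an arbitrary graph from a lower bound on volumes alone.

## III. Preliminaries

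A model consists of measurable spaces $\mathsf X_t$, a law $\eta_0$ on $\mathsf X_0$, Markov kernels $P_t$ from $\mathsf X_{t-1}$ to $\mathsf X_t$, and bounded positive potentials $g_t$. In filtering, $g_t$ is the likelihood of observation $t$. Define

$$Q_t(x,dy)=g_{t-1}(x)P_t(x,dy),\qquad Q_{s,n}=Q_{s+1}\cdots Q_n,$$

where $Q_{n,n}$ is the identity. The likelihood and the target law are

$$Z_n=\eta_0(Q_{0,n}1),\qquad \eta_n(f)=\eta_0(Q_{0,n}f)/Z_n.$$

Write $\operatorname{osc}f=\sup f-\inf f$. Let $\kappa\ge1$ and $0<\rho<1$.

**Assumption 1 (A1).** $Q_{s,n}1(x)\le\kappa\,Q_{s,n}1(y)$ for all $s\le n$ and all $x,y$.

**Assumption 2 (A2).** $\operatorname{osc}(Q_{s,n}f/Q_{s,n}1)\le\kappa\rho^{n-s}$ for all $s\le n$ and all $f$ with $\operatorname{osc}f\le1$.

Both follow from the usual strong mixing condition, namely that $g_t(x)/g_t(y)$ is bounded and that $P_t(x,\cdot)$ is at most a constant times $P_t(y,\cdot)$ [6, Eq. (39) and Lemma 2].

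## IV. System Model and Problem Formulation

### A. Network and Local Rules

The network is a connected graph $G$ with $m\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge3$. Let $B(i,r)$ be the set of nodes within distance $r$ of node $i$. Each node holds at most $M$ particles with nonnegative weights, and $N=mM$. The initial states are drawn independently from $\eta_0$, independently of the initial weights.

A *local rule* passes from time $t$ to time $t+1$ as follows.

1. The weight of each particle is multiplied by $g_t$ at its state, and is then divided among its own node and the neighbors of that node.
2. Each node divides the weight it has received among at most $M$ new particles. It chooses an ancestor for each of them among the particles received.
3. Given these choices, the new states are drawn independently from $P_{t+1}$ at the states of the ancestors.

The choices may be randomized and may depend on the history of the entire network. The class contains local exchange [5], and αSMC with adaptive doubly stochastic matrices supported on $G$.

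### B. Objective

Let $\hat\eta_n$ be the normalized weighted empirical measure of all particles at time $n$. As in [6]–[8], it is a global read-out that is not fed back into the filter. The time-uniform error is

$$\mathcal E=\sup_{n\ge0}\ \sup_{\operatorname{osc}f\le1}\mathbb E\big(\hat\eta_n(f)-\eta_n(f)\big)^2.$$

A family of networks is *stable with bounded load* if, for every $\kappa$ and $\rho$, there are constants $M,C$ and a local rule on each network such that $\mathcal E\le C/N$ for all models satisfying A1 and A2. We ask which families have this property.

## V. Itinerary-Based Particle Filter

### A. Itineraries

An *itinerary* on $G$ is a finite Markov chain $(\sigma_s)$, with transition matrix $\Lambda$, together with a map $\operatorname{loc}$ from its states to the nodes. Successive locations must be equal or adjacent. Its *collision profile* is

$$c(s)=\max_\sigma\sum_i\mathbb P\big(\operatorname{loc}(\sigma_s)=i\mid\sigma_0=\sigma\big)^2. \tag{1}$$

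This is the largest probability that two independent copies with a common initial state occupy the same node after $s$ steps. By the Markov property and convexity, $c$ is nonincreasing. For $A,\Gamma>0$, the itinerary has *type* $(A,\Gamma)$ if

$$\sum_{s\ge0}\big(c(s)-A/m\big)_+\le\Gamma. \tag{2}$$

### B. Algorithm and Error Bound

Each particle is a pair $(x,\sigma)$ of a model state and an itinerary state. Fix a stationary law $\zeta$ of $\Lambda$.

**Algorithm 1. The itinerary-based particle filter.**

1. At time $0$, node $i$ sets $W_0^i=\zeta(\operatorname{loc}=i)$. It creates $M$ independent particles. For each, it draws $\sigma\sim\zeta(\cdot\mid\operatorname{loc}=i)$ and then draws the particle from $\eta_0\otimes\Lambda(\sigma,\cdot)$.
2. For $t=1,2,\dots$:
   - Node $j$ sends each of its particles $(x,\sigma)$, with weight $W_{t-1}^jg_{t-1}(x)/M$, to node $\operatorname{loc}(\sigma)$.
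   - Node $i$ sets $W_t^i$ to the total weight received.
   - Independently $M$ times, node $i$ selects a received particle $(x,\sigma)$ with probability proportional to its weight, and draws a new particle from $P_t(x,\cdot)\otimes\Lambda(\sigma,\cdot)$.
3. At time $t$, each particle at node $i$ has weight $W_t^i/M$. The likelihood estimate is $\hat Z_t=\sum_iW_t^i$.

A node with zero weight creates no particles. Algorithm 1 is a local rule in which each node makes at most $M$ simulations and sends at most $M$ particles per step. It needs no transition densities.

**Theorem 1 (T1).** *Suppose the itinerary has type $(A,\Gamma)$, A1 holds, and $M\ge16\kappa^3(1+2\Gamma)$. Then $\mathbb E\hat Z_n=Z_n$, and for every $n$,*

$$\mathrm{KL}\big(\mathbb E\hat\eta_n\,\|\,\eta_n\big)\le\mathbb E\ln\frac{Z_n}{\hat Z_n}\le\frac{4A\kappa^2n}{N}. \tag{3}$$

*If A2 also holds, then*

$$\mathcal E\le\frac{4A\kappa^5}{(1-\rho)^2N}. \tag{4}$$

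The proof is in Appendix B.

*Remarks:* The parameter $\Gamma$ sets the load per node, and $A$ sets the constant in the error. The measure $\mathbb E\hat\eta_n$ is the law of one particle drawn from the output. Since (3) does not use A2, it applies when a state is an entire trajectory or text prefix.

## VI. Error Bound on General Networks

### A. Arbitrary Connected Networks

**Theorem 2 (T2).** *Every network carries an itinerary of type $\big(4,\ 65\Delta\log_2^2(\Delta m)\big)$.*

The proof is in Appendix C.

*Remarks:* By T1, $M=O(\kappa^3\Delta\log^2(\Delta m))$ particles per node give the centralized rate on every connected network. The itinerary goes around a spanning tree at an unpredictable speed.

### B. Networks of Superlinear Growth

**Assumption 3 (A3).** For some $\epsilon\in(0,1]$ and integers $1\le r_0\le R$, we have $|B(i,r)|\ge r^{1+\epsilon}$ for all nodes $i$ and all integers $r\in[r_0,R]$.

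**Theorem 3 (T3).** *Under A3, the network carries an itinerary of type $(8,\Gamma)$ with*

$$\Gamma\le C\Big(1+\frac{\log^2m}{R^{a}}\Big), \tag{5}$$

*where $a>0$ depends only on $\epsilon$, and $C$ depends only on $\epsilon$, $r_0$ and $\Delta$.*

The proof is in Appendix D. Combining T1 and T3 gives the main result.

**Corollary 1 (C1).** *Suppose A1–A3 hold with $R\ge(\log m)^{2/a}$. There is a constant $M_0=M_0(\epsilon,r_0,\Delta)$ such that, for every $M\ge M_0\kappa^3$, Algorithm 1 satisfies*

$$\mathcal E\le\frac{32\kappa^5}{(1-\rho)^2\,mM}.$$

*Remarks:* C1 covers complete binary trees, combs, Sierpiński gasket graphs and planar grids. The spectral gap of each of these families tends to zero. It also covers all bounded-degree expanders.

The construction rests on the following balance. Superlinear growth gives cells of $b$ nodes with diameter $r\ll b$. Suppose a particle travels to a random place in its cell once every $D$ steps. If $D\gg\sqrt{rb}$, the weight in transit has small $\ell_2$ norm, even when all routes share a bottleneck. If $D\ll b$, the particle spreads over much more than one node per step. Both conditions can hold because $r\ll b$, and we impose them at a sparse sequence of scales. The itinerary is computed once from $G$ and does not depend on the model.

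## VII. Lower Bounds

Both bounds use one *test model*. The law $\eta_0$ and all $P_t(x,\cdot)$ are uniform on $\{-1,1\}$, the potential is $g_t(x)=1+x/2$, and $f(x)=x/2$. It satisfies A1 and A2 with $\kappa=3$ and any $\rho$.

### A. Arbitrary Local Rules

**Theorem 4 (T4).** *Let $R$ be a positive integer such that*

$$\sum_{r=1}^R\frac1{|B(i,r)|}\ge2100\,\Delta M\quad\text{for every node }i. \tag{6}$$

*Then every local rule has $\mathcal E\ge1/(4Rm^{3/4})$ on the test model.*

The proof is in Appendix E.

*Remarks:* Suppose $|B(i,r)|=O(r)$, and take $R=\lfloor m^{1/8}\rfloor$. Then $\mathcal E\ge m^{-7/8}/4$ whenever $M$ is below a small multiple of $\log m$. On the torus $\mathbb Z_w\times\mathbb Z_{m/w}$ with $w\le\log m$, the same choice shows that $M=\Omega(w^{-1}\log m)$ is needed. This torus has quadratic growth up to radius $w/2$. Hence the radius in C1 cannot be reduced to $o(\log m)$.

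C1 and the first of these remarks give the threshold.

**Corollary 2 (C2).** *Consider a bounded-degree family with $m\to\infty$ and $|B(i,r)|=\Theta(\min\{r^d,m\})$, uniformly over the family, the nodes and $r\ge1$, for a real number $d\ge1$. The family is stable with bounded load if and only if $d>1$.*

### B. Predetermined Doubly Stochastic Rules

In αSMC, the vector of the $N$ particle weights evolves by

$$U_0=\mathbf 1,\qquad U_{t+1}=\alpha_{t+1}\big(U_t\circ g_t(X_t)\big),$$

where $X_t$ is the vector of states and $\circ$ is the entrywise product.

**Theorem 5 (T5).** *Fix $M$ and $\Delta$. For each $m$, let $G$ be a tree. Let $\alpha_1,\alpha_2,\dots$ be deterministic doubly stochastic matrices that link only particles on equal or adjacent nodes. Then $N\mathcal E\to\infty$ on the test model as $m\to\infty$.*

The proof is in Appendix F.

*Remarks:* On complete binary trees, Algorithm 1 is therefore stable with bounded load, while no such schedule is. A doubly stochastic schedule keeps all expected weights equal, which limits the expected flow through a bottleneck. An itinerary may give a few nodes much more than their share of the weight, as long as the total $\ell_2$ norm stays small.

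## VIII. Conclusions

This paper has shown that a bounded number of particles per processor gives the time-uniform Monte Carlo rate on every connected bounded-degree network with growth at least $r^{1+\epsilon}$. Under linear growth, no local rule does so.

Two finer questions remain. The results do not decide growth rates between $r\log r$, where T4 still excludes bounded load, and $r^{1+\epsilon}$. Also, the load needed on the worst network is determined only to lie between the orders $\log m$ and $\log^2m$. The constants have not been optimized, and the filter has not been evaluated numerically.

## Appendix A: Proof Preliminaries

A *weighted tree* $(H,\mu)$ is a tree with degrees at most $\Delta$ and positive integer vertex weights of total $m$. Put

$$\mu_-=\min_x\mu(x),\qquad \beta=\max_x\mu(x)/\mu_-,\qquad \|p\|_\mu^2=\sum_x\frac{p(x)^2}{\mu(x)}.$$

On a weighted tree, the profile (1) is defined with $\|\cdot\|_\mu^2$, and the type is still defined by (2). The profile remains nonincreasing. Every probability vector satisfies $\|p\|_\mu^2\le\max_xp(x)/\mu(x)\le1/\mu_-$. Walks are allowed to pause.

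**Lemma 1 (Clock).** *For every integer $L\ge1$, there is a finite Markov chain that emits one bit per step and has the following properties. From any state, let $\theta_s$ be the sum of the next $s$ bits.*

1. *$\theta_s\ge\lfloor s/2\rfloor$.*
2. *If $1\le j\le L$ and $s\ge2^{j+2}L$, then $\theta_s$ is the sum of a uniform variable on $\{0,\dots,2^j-1\}$ and an independent variable.*
3. *If $1\le s\le2^{L+3}L$, then $\max_u\mathbb P(\theta_s=u)\le8L/s$.*

*Proof.* Emit $1$ at odd times. Deal the even times cyclically to $L$ lanes, and group the times of lane $j$ into consecutive blocks of size $2^j$. At the first time of a block, draw a uniform $U\in\{0,\dots,2^j-1\}$. Emit $1$ at the first $U$ times of the block and $0$ at the others. The state consists of the current draws and the time modulo $2^{L+1}L$.

Part 1 is immediate. Blocks of lane $j$ start every $2^{j+1}L$ steps, so any $2^{j+2}L$ consecutive times contain a whole block. This gives part 2. Part 3 is trivial for $s<8L$. Otherwise, apply part 2 with the largest admissible $j$, for which $2^{-j}\le8L/s$. ∎

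**Lemma 2 (Tour).** *For every subtree $C$ of a weighted tree, there is a map $\chi_C:\mathbb Z_{\Delta\mu(C)}\to C$ with the following properties.*

1. *If $a$ is uniform, then $\chi_C(a)$ has law $\mu(\cdot)/\mu(C)$ on $C$.*
2. *For each $a$, the sequence $u\mapsto\chi_C(a+u\mu_-)$ is a walk.*
3. *Among any $\lfloor\Delta\mu(C)/\mu_-\rfloor$ consecutive terms, this walk visits $x$ at most $2\Delta\mu(x)/\mu_-$ times.*

*Proof.* Add pauses to the closed depth-first walk of $C$, so that it lists each vertex exactly $\Delta$ times in cyclic order. Replace each occurrence of $x$ by an arc of $\mu(x)$ points. This defines $\chi_C$ and gives part 1. A step of length $\mu_-$ cannot skip an arc, which gives part 2. The points in part 3 are at cyclic distance at least $\mu_-$ from one another. So each of the $\Delta$ arcs of $x$ contains at most $\lceil\mu(x)/\mu_-\rceil$ of them. ∎

**Lemma 3 (Partitions).** *Let $r$ and $b$ be positive integers.*

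1. *Every finite connected graph has a spanning forest in which each component has diameter at most $4r$ and contains a ball of radius $r$ of the graph.*
2. *Every tree with degrees at most $\Delta$ and at least $b$ vertices can be partitioned into subtrees with sizes in $[b,\Delta b]$.*

*Proof.* For part 1, take a maximal set of centers with pairwise distances above $2r$. Assign each vertex to its nearest center, breaking ties by a fixed order of the centers. Each class contains the ball of radius $r$ about its center. It also contains a shortest path from each of its vertices to that center, of length at most $2r$. Take a breadth-first tree of each class.

For part 2, delete edges as long as both resulting pieces have at least $b$ vertices. In a final piece, direct each edge away from a side with fewer than $b$ vertices. Some vertex has no outgoing edge, and all its branches have fewer than $b$ vertices. The piece therefore has at most $1+\Delta(b-1)$ vertices. ∎

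## Appendix B: Proof of Theorem 1

Fix $n$, and put $h_t=Q_{t,n}1$ for $t\le n$. Let $\nu_t$ be the unnormalized weighted empirical measure of the pairs $(x,\sigma)$. Write $\mathbb E_{t-1}$ for expectation given all particles before time $t$.

Given these particles, the particles of time $t$ are independent, and those at node $i$ have a common law $\pi_t^i$. By construction,

$$\bar\nu_t:=\mathbb E_{t-1}\nu_t=\sum_iW_t^i\pi_t^i=\nu_{t-1}(Q_t\otimes\Lambda),\qquad \bar\nu_0=\eta_0\otimes\zeta. \tag{7}$$

Define

$$u_t(i)=\frac{W_t^i\pi_t^i(h_t)}{\bar\nu_t(h_t)},\qquad S_t=\frac{\nu_t(h_t)}{\bar\nu_t(h_t)}.$$

The measures $\nu_t$ and $\bar\nu_t$ have the same total mass. Also, A1 gives $\pi_t^i(h_t^2)\le\kappa\,\pi_t^i(h_t)^2$. Hence

$$S_t\ge1/\kappa,\qquad \mathbb E_{t-1}S_t=1,\qquad \mathbb E_{t-1}(S_t-1)^2\le\kappa\|u_t\|^2/M. \tag{8}$$

**Lemma 4.** *Let $F(x,\sigma)$ take values in a Euclidean space, with $\|F\|^2\le c$. Put $Y=\nu_t(h_tF)/\nu_t(h_t)$ and $\bar Y=\bar\nu_t(h_tF)/\bar\nu_t(h_t)$. Then*

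$$\mathbb E_{t-1}\|Y-\bar Y\|^2\le\frac{4\kappa^3c}{M}\|u_t\|^2,\qquad \mathbb E_{t-1}\|Y\|^2\le\|\bar Y\|^2+\frac{8\kappa^3c}{M}\|u_t\|^2.$$

*Proof.* We have $Y-\bar Y=D/S_t$, where $D=\nu_t(h_t(F-\bar Y))/\bar\nu_t(h_t)$ has conditional mean zero. Conditional independence and $\|F-\bar Y\|^2\le4c$ give $\mathbb E_{t-1}\|D\|^2\le4c\kappa\|u_t\|^2/M$. The first claim follows from $S_t\ge1/\kappa$.

By Cauchy–Schwarz and (8),

$$\|\mathbb E_{t-1}Y-\bar Y\|=\Big\|\mathbb E_{t-1}\frac{D(1-S_t)}{S_t}\Big\|\le\frac{2\kappa^2\sqrt c}{M}\|u_t\|^2.$$

Expanding $\|Y\|^2$ about $\bar Y$ and using $\|\bar Y\|\le\sqrt c$ gives the second claim. ∎

*Step 1: the weights stay spread.* Let $T=\lceil m\Gamma/A\rceil$. By (2), monotonicity of $c$, and $c(0)=1$,

$$c(T)\le2A/m,\qquad \sum_{j<T}c(j)\le1+2\Gamma.$$

Let $F_j(\sigma)\in\mathbb R^m$ be the law of the location $j$ steps after state $\sigma$. Then $\|F_j\|^2\le c(j)$ and $\Lambda F_j=F_{j+1}$. Let $\zeta_t$ be the $\sigma$-marginal of $h_t\nu_t/\nu_t(h_t)$, and put $\zeta_{-1}=\zeta$.

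Since $Q_th_t=h_{t-1}$, the algorithm gives $u_t=\zeta_{t-1}(F_0)$. Moreover, Lemma 4 with $F=F_j$ has $Y=\zeta_t(F_j)$ and $\bar Y=\zeta_{t-1}(F_{j+1})$. Put $q_t=\mathbb E\|u_t\|^2$ and $k=\min\{t,T\}$. Applying the lemma $k$ times gives

$$q_t\le\mathbb E\|\zeta_{t-1-k}(F_k)\|^2+\frac{8\kappa^3}{M}\sum_{j<k}c(j)\,q_{t-1-j}.$$

The first term is at most $c(T)$. For $k=T$ this follows from convexity, and for $k=t$ it follows from $\zeta(F_k)=\zeta(F_T)$. The coefficients of the $q_{t-1-j}$ sum to at most $1/2$. By induction,

$$q_t\le2c(T)\le4A/m\qquad(0\le t\le n). \tag{9}$$

*Step 2: proof of (3).* By (7), $\mathbb E[\hat Z_n\hat\eta_n(f)]=Z_n\eta_n(f)$ and $\hat Z_n=Z_n\prod_{t<n}S_t$. Since

$$-\ln S_t\le1/S_t-1\le1-S_t+\kappa(1-S_t)^2,$$

the second inequality of (3) follows from (8) and (9).

For the first inequality, let $\mathbb P$ be the joint law of the run and of one draw from $\hat\eta_n$. Under the probability measure $(\hat Z_n/Z_n)\mathbb P$, the draw has law $\eta_n$. The data processing inequality gives the claim. This is the standard variational bound for SMC [18].

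*Step 3: proof of (4).* Let $\operatorname{osc}f\le1$. Put $Y_t=\nu_t(Q_{t,n}f)/\nu_t(h_t)$ and $Y_{-1}=\eta_n(f)$, so that $Y_n=\hat\eta_n(f)$. Apply Lemma 4 to $Q_{t,n}f/h_t$ minus the midpoint of its range. By (7) and A2,

$$\mathbb E(Y_t-Y_{t-1})^2\le\kappa^5\rho^{2(n-t)}q_t/M.$$

The triangle inequality in $L^2$ and (9) give (4). ∎

## Appendix C: Proof of Theorem 2

Apply the next lemma to a spanning tree with unit weights.

**Lemma 5.** *Every weighted tree carries an itinerary of type $\big(4,\ 65\Delta\log_2^2(\Delta m)/\mu_-\big)$.*

*Proof.* Choose $L$ with $2^L\le\Delta m/\mu_-<2^{L+1}$. The state consists of the clock of Lemma 1 and a pointer $a\in\mathbb Z_{\Delta m}$. The pointer advances by $\mu_-$ whenever the clock emits $1$. The location is $\chi_H(a)$.

If $1\le j\le L$ and $s\ge2^{j+2}L$, Lemmas 1 and 2 show that the location after $s$ steps equals $x$ with probability at most $2\Delta\mu(x)/(2^j\mu_-)$. Hence $c(s)\le2\Delta/(2^j\mu_-)$.

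For $s\ge2^{L+2}L$, this gives $c(s)\le4/m$. For smaller $s\ge1$, together with the trivial bound $c(s)\le1/\mu_-$, it gives $c(s)\le16\Delta L/(\mu_-s)$. The sum in (2) is therefore at most

$$\frac{1+16\Delta L\big(1+\ln(2^{L+2}L)\big)}{\mu_-}\le\frac{65\Delta L^2}{\mu_-}.\qquad∎$$

## Appendix D: Proof of Theorem 3

We first pass to a spanning tree. We then coarsen the tree repeatedly, and lift the itinerary of Lemma 5 from the coarsest tree back to the network.

**Lemma 6 (Spanning tree).** *There are $\delta=\delta(\epsilon)\in(0,1]$ and $r_*=r_*(\epsilon,r_0)$ such that, under A3, $G$ has a spanning tree $H_0$ in which every ball of integer radius $r\in[r_*,R]$ has at least $r^{1+\delta}$ vertices.*

*Proof.* Put $J=\lceil6/\epsilon\rceil$, $t_1=\max\{r_0,\lceil5^{2/\epsilon}\rceil\}$ and $t_{k+1}=t_k^J$. Start with the edgeless forest $F_0$.

As long as $t_k\le R$, contract the components of $F_{k-1}$ in $G$, and apply Lemma 3(1) with radius $t_k$ to the contracted graph. Add to $F_{k-1}$ one edge of $G$ for each edge of the resulting forest, and call the result $F_k$. Finally, extend the last forest to a spanning tree $H_0$.

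Each component of $F_k$ contains a ball of radius $t_k$ of $G$, so it has at least $t_k^{1+\epsilon}$ vertices. A path in $F_k$ meets at most $4t_k+1$ components of $F_{k-1}$. It therefore has at most $d_k$ vertices, where $d_0=1$ and $d_k=5t_kd_{k-1}$. We have $d_1\le t_1^{1+\epsilon/2}$, and inductively

$$d_k\le t_kt_{k-1}^3\le t_k^{1+\epsilon/2}.$$

Let $r_*=t_1^2$ and $r\in[r_*,R]$. Choose $k$ with $t_k^2\le r<t_{k+1}^2$, so that $r\ge2d_k$. Consider a ball of radius $r$ in $H_0$. If it is the whole tree, it has $m\ge r^{1+\epsilon}$ vertices. Otherwise it contains a path of length $r-d_k$ from its center. This path meets at least $r/(2d_k)$ components of $F_k$, and all of them lie in the ball. The size of the ball is thus at least

$$\tfrac12rt_k^{\epsilon/2}\ge rt_k^{\epsilon/4}\ge r^{1+\epsilon/(8J)}.$$

Take $\delta=\epsilon/(8J)$. ∎

**Lemma 7 (Coarsening).** *Let $r,b$ be positive integers, and let $H$ be a tree with degrees at most $\Delta$ in which every ball of radius $r$ has at least $b$ vertices. There are a partition of $H$ into subtrees $C$, called cells, vertices $o(C)\in C$, subtrees $\bar C\supseteq C$, and a tree $H'$ on the cells with degrees at most $3$, such that:*

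1. *$b\le|C|\le\Delta b$.*
2. *If $C'$ is equal or adjacent to $C$ in $H'$, then $o(C')\in\bar C$, and $o(C')$ is within distance $10r$ of every vertex of $C$.*
3. *Each vertex of $H$ lies in at most $7\Delta$ of the sets $\bar C$.*
4. *The cells of two adjacent vertices of $H$ are within distance $\Delta^2b$ in $H'$.*

*Proof.* Apply Lemma 3(1), and then apply Lemma 3(2) to each component. The cells satisfy part 1 and have diameter at most $4r$.

Root $H$, and let $o(C)$ be the top vertex of $C$. The cells form a rooted tree. Order the children of each cell by the positions of their top vertices in a depth-first order of $H$. In $H'$, join each cell to its first child, and join each child to its next sibling. This gives a tree with degrees at most $3$. A cell has at most $\Delta^2b$ children, which proves part 4.

For each edge $CC'$ of $H'$, call the path from $o(C)$ to $o(C')$ in $H$ a *link*. A link has length at most $4r+2$. Let $\bar C$ be the union of $C$ and the links of the edges at $C$. Then $\bar C$ is a subtree, and part 2 holds because $8r+2\le10r$.

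Consider an edge $e$ of $H$ whose upper endpoint lies in the cell $C$. Only the link from $C$ to its first child and the links between consecutive children of $C$ can use $e$. The children whose top vertices lie below $e$ form an interval in their order. So at most two links of the second kind use $e$, and at most three links use it in total. Each vertex therefore lies on at most $3\Delta$ links, and in at most $1+6\Delta$ of the sets $\bar C$. ∎

**Lemma 8 (Lifting).** *In Lemma 7, let $H$ have weights $\mu$, and give each vertex $C$ of $H'$ the weight $\mu(C)$. Let $D$ be an integer with $20r\le D\le b$, and put*

$$L=\lceil\log_2D\rceil,\qquad \xi=48\Delta^{3/2}\beta\sqrt{rb}/D,$$

*where $\beta$ and $\mu_-$ refer to $H$. If $H'$ carries an itinerary of type $(A,\Gamma)$, then $H$ carries one of type*

$$\Big((1+\xi)^2A,\ \ \frac{600\Delta\beta L^2}{\mu_-}+4D(1+\xi)^2\Gamma\Big).$$

*Proof.* Let $c'$ be the profile of the given itinerary, and put $\ell=10r$.

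*Step 1: sojourns.* Let $C'$ be equal or adjacent to $C$ in $H'$. A *sojourn* from $C'$ to $C$ is the following random walk from $o(C')$ to $o(C)$.

Draw a duration $\lambda$ uniformly from $\{D+1,\dots,2D\}$ and, independently, a uniform offset $a$. Put $z(u)=\chi_C(a+u\mu_-)$ for $0\le u\le\lambda$. With $d$ the distance in $H$, let

$$u_1=\min\{u:d(o(C'),z(u))\le u\},\qquad u_2=\max\{u:d(z(u),o(C))\le\lambda-u\}.$$

By Lemma 7(2), $u_1\le\ell\le\lambda-\ell\le u_2$. Since $z$ is a walk, minimality of $u_1$ gives $d(o(C'),z(u_1))\ge u_1-1$. Hence $z(u_1)$ can be reached in exactly $u_1$ steps along a shortest path with at most one pause. The same holds for the return from $z(u_2)$ to $o(C)$ in $\lambda-u_2$ steps.

The sojourn takes the first of these paths, follows $z$ during $[u_1,u_2]$, and takes the second path. It stays in $\bar C$. Since $\lambda+1\le3b\le\Delta\mu(C)/\mu_-$, Lemma 2 shows that it visits any vertex at most

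$$4+2\Delta\beta\le4\Delta\beta \tag{10}$$

times.

Now run the itinerary on $H'$, and replace each of its steps by a sojourn with fresh $\lambda$ and $a$. This defines an itinerary $\tilde X$ on $H$. Its state consists of the current state on $H'$, the previous cell, $\lambda$, $a$, and the phase $u\in\{0,\dots,\lambda-1\}$. Denote its profile by $\tilde c$.

*Step 2: long times.* We claim that

$$\tilde c(s)\le(1+\xi)^2c'(j_0),\qquad j_0=\lfloor s/(2D)\rfloor,\quad s\ge4D. \tag{11}$$

Start in any state, and give the current sojourn the index $0$. For $j\ge1$, let $\tau_j$ be the starting time of sojourn $j$, and let $Y_j$ be its destination cell. The sequences $(\tau_j)$ and $(Y_j)$ are independent. The law $q_j$ of $Y_j$ satisfies

$$\sum_Cq_j(C)^2/\mu(C)\le c'(j).$$

The gaps $\tau_{j+1}-\tau_j$ exceed $D$. So for every integer $t$,

$$\sum_{j\ge2}\mathbb P(\tau_j=t)=\frac1D\sum_{j\ge1}\mathbb P(t-2D\le\tau_j<t-D)\le\frac1D. \tag{12}$$

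Let $I$ be the index of the sojourn in progress at time $s$. Since $\tau_j\le2Dj$, we have $I\ge j_0\ge2$. Let $\mathcal T$ be the event that $s-\tau_I<\ell$ or $\tau_{I+1}-s<\ell$. By (12), $\mathbb P(\mathcal T)\le2\ell/D$. Split the law of $\tilde X_s$ as $p_0+p_1$, where $p_1$ is the part on $\mathcal T$.

Outside $\mathcal T$, the walk is following $z$. Given the times $(\tau_j)$ and $Y_I=C$, its law is $\mu(\cdot)/\mu(C)$ on $C$. By convexity,

$$\|p_0\|_\mu^2\le c'(j_0). \tag{13}$$

For $p_1$, define

$$a_j(C,x)=\mathbb P(I=j,\ \mathcal T,\ \tilde X_s=x\mid Y_j=C),$$

with value zero when $q_j(C)=0$. It vanishes unless $j\ge j_0$ and $x\in\bar C$.

Let $\omega_{C',C}$ be a sojourn from $C'$ to $C$, with duration $\lambda$. The duration and offset of sojourn $j$ are independent of $\tau_j$, so

$$a_j(C,x)\le\sum_{C'}\sum_{u\ge0}\mathbb P(\tau_j=s-u)\,\mathbb P\big(u<\lambda,\ \omega_{C',C}(u)=x\big).$$

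Here $C'$ takes at most four values. By (10), (12) and Lemma 7(3),

$$\sum_{j,C}a_j(C,x)\le7\Delta\cdot4\cdot\frac{4\Delta\beta}{D}=\frac{112\Delta^2\beta}{D}.$$

We also have

$$\sum_xa_j(C,x)\le\mathbb P(I=j,\mathcal T),\qquad \sum_Cq_j(C)^2\le\Delta b\beta\mu_-\,c'(j_0)\quad(j\ge j_0).$$

Apply Cauchy–Schwarz to $p_1(x)=\sum_{j,C}q_j(C)a_j(C,x)$ and sum over $x$. This gives

$$\|p_1\|_\mu^2\le\frac{112\Delta^2\beta}{D}\cdot\frac{2\ell}{D}\cdot\Delta b\beta\,c'(j_0)\le\xi^2c'(j_0).$$

Together with (13), this proves (11).

*Step 3: short times.* Run an independent clock from Lemma 1 with parameter $L$, and advance $\tilde X$ only when the clock emits $1$. This gives the final itinerary, with locations $X_s=\tilde X_{\theta_s}$ and profile $c$.

For $s\ge8D$, convexity, (11) and $\theta_s\ge\lfloor s/2\rfloor$ give

$$c(s)\le(1+\xi)^2c'\big(\lfloor s/(4D)\rfloor\big).$$

These times contribute at most $4D(1+\xi)^2\Gamma$ to the sum (2) with first parameter $(1+\xi)^2A$.

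The first $8D$ positions of $\tilde X$ belong to at most nine sojourns. By (10), they contain any vertex at most $36\Delta\beta$ times. Conditioning on $\tilde X$ and using Lemma 1(3), we get $c(s)\le288\Delta\beta L/(\mu_-s)$ for $1\le s<8D$. As $D\ge20$, we have $1+\ln(8D)\le2L$. Including $c(0)\le1/\mu_-$, these times contribute at most $600\Delta\beta L^2/\mu_-$. ∎

*Proof of T3.* Take $H_0$, $\delta$ and $r_*$ from Lemma 6, and give $H_0$ unit weights. Put $\gamma=\delta/20$ and $J'=\lceil2/\gamma\rceil$. Define

$$b_{k+1}=b_k^{J'},\qquad n_k=b_1\cdots b_k,\qquad \Theta_k=\Delta^{2k}n_k,$$

with $n_0=\Theta_0=1$. The integer $b_1\ge r_*^2$ will be large in terms of $\epsilon,r_0,\Delta$. Then induction gives $\Theta_k\le b_k^2$ and $\Theta_{k-1}\le b_k^\gamma$ for all $k\ge1$. Let $K$ be the largest index with $b_K\le R$, and put $K=0$ if there is none.

We construct weighted trees $H_1,\dots,H_K$ with two properties:

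- All weights of $H_k$ lie in $[n_k,\Delta^kn_k]$.
- The projection $H_0\to H_k$ is $\Theta_k$-Lipschitz.

Both hold for $k=0$. Given $H_{k-1}$, set

$$s_k=\big\lceil(b_k\Theta_{k-1})^{1/(1+\delta)}\big\rceil,\qquad r_k=\Theta_{k-1}s_k.$$

Since $1/(1+\delta)\le1-10\gamma$, we have $r_k\le2b_k^{1-8\gamma}$. In particular, $r_*\le s_k\le R$ when $b_1$ is large.

A ball of radius $s_k$ in $H_0$ thus has at least $b_k\Theta_{k-1}$ vertices. Its projection contains at least $b_k$ vertices of $H_{k-1}$. Hence every ball of radius $r_k$ in $H_{k-1}$ has at least $b_k$ vertices. Lemma 7 with $(r_k,b_k)$ produces $H_k$, and its parts 1 and 4 give the two properties.

Start with the itinerary of Lemma 5 on $H_K$. Apply Lemma 8 for $k=K,\dots,1$ with $D_k=\lceil b_k^{1-2\gamma}\rceil$. On $H_{k-1}$ we have $\beta\le\Delta^{k-1}\le b_k^\gamma$, so

$$\xi_k\le68\Delta^{3/2}b_k^{-\gamma}.$$

For large $b_1$, it follows that

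$$20r_k\le D_k\le b_k,\qquad \prod_k(1+\xi_k)^2\le2,\qquad \frac{4\Delta D_k(1+\xi_k)^2}{b_k}\le b_k^{-\gamma}.$$

We obtain an itinerary on $H_0$, and hence on $G$, of type $(8,\Gamma)$. Unrolling the recursion of Lemma 8 gives

$$\Gamma\le600\Delta\sum_{k=1}^K\frac{\lceil\log_2b_k\rceil^2}{n_{k-1}^\gamma}+\frac{65\Delta\log_2^2(\Delta m)}{n_K^\gamma}.$$

The sum is bounded independently of $K$, because $\log_2b_k=J'\log_2b_{k-1}$ and $n_{k-1}\ge b_{k-1}$ for $k\ge2$. If $K\ge1$, then $n_K\ge b_K>R^{1/J'}$. If $K=0$, then $R<b_1$. In both cases (5) holds with $a=\gamma/J'$. ∎

## Appendix E: Proof of Theorem 4

In the test model, the states at time $t$ are independent signs, independent of the normalized particle weights $v_t$. Hence

$$\mathbb E\big(\hat\eta_t(f)-\eta_t(f)\big)^2=\tfrac14\mathbb E\|v_t\|^2. \tag{14}$$

*Step 1: a kernel.* Let $\mathbf L$ be the Laplacian of $G$, and put

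$$\mathbf K=(\mathbf L+R^{-2})^{-1/2}=\frac2\pi\int_0^\infty(\mathbf L+R^{-2}+u^2)^{-1}\,du.$$

This matrix is positive definite, has nonnegative entries, and satisfies $\mathbf K\preceq R\,\mathbf I$ and $\mathbf{KLK}\preceq\mathbf I$.

Fix a node $i$, an integer $r\in[1,R]$, and $u\in[\frac1{r+1},\frac1r]$. The function $\phi(j)=(1-d(i,j)/r)_+$ has $\phi(i)=1$ and

$$\phi^\top(\mathbf L+R^{-2}+u^2)\phi\le(\Delta+2)|B(i,r)|/r^2.$$

By Cauchy–Schwarz, the $(i,i)$ entry of the integrand is at least the reciprocal of the right side. The interval for $u$ has length at least $1/(2r^2)$. So (6) gives

$$\mathbf K_{ii}\ge\frac1{\pi(\Delta+2)}\sum_{r=1}^R\frac1{|B(i,r)|}\ge350M. \tag{15}$$

Write $|w|=(w^\top\mathbf Kw)^{1/2}$ and $\Phi(w)=|w|^{3/2}$. The norm $|\cdot|$ is monotone on nonnegative vectors.

*Step 2: reweighting.* Condition on the history up to and including the choice of $v=v_t$. Let $w_i=\sum_av_{ia}$ be the weight of node $i$, so that $\|w\|^2\le M\|v\|^2$. With $X_{ia}$ the new signs, put

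$$y_i=\sum_av_{ia}(1+X_{ia}/2),\qquad S=\sum_iy_i,\qquad w^+=y/S.$$

Entrywise, $w/2\le y\le3w/2$ and $w/3\le w^+\le3w$. Moreover,

$$\mathbb Ey=w,\qquad \mathbb E|y-w|^2=\tfrac14\sum_{i,a}v_{ia}^2\mathbf K_{ii},\qquad \mathbb E(S-1)^2=\tfrac14\|v\|^2.$$

The second derivative of $\Phi$ at $z\ne0$ in direction $h$ is at least $\frac34|z|^{-1/2}|h|^2$. Taylor's theorem and (15) give

$$\mathbb E\Phi(y)\ge\Phi(w)+\tfrac38\big(\tfrac32|w|\big)^{-1/2}\,\mathbb E|y-w|^2\ge\Phi(w)+25|w|^{-1/2}\|w\|^2.$$

Since $|w|^2\le R$, the difference $\Phi(y)-\Phi(w)$ is at most $2R^{1/4}|y-w|$ in absolute value. By Cauchy–Schwarz and $\mathbf K_{ii}\le R$,

$$\mathbb E[\Phi(y)(S-1)]\le\tfrac12R^{3/4}\|v\|^2.$$

Now use $\Phi(w^+)=\Phi(y)S^{-3/2}$ and $S^{-3/2}\ge1-\frac32(S-1)$. We obtain

$$\mathbb E\Phi(w^+)\ge\Phi(w)+25|w|^{-1/2}\|w\|^2-R^{3/4}\|v\|^2. \tag{16}$$

*Step 3: exchange.* Let $w'$ be the next vector of normalized node weights, and let $\psi_e$ be the net weight sent across edge $e$. Node $i$ sends nonnegative amounts of total at most $w_i^+$, so $\|\psi\|\le\|w^+\|$. Summation by parts gives

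$$\langle\mathbf Kw^+,w'-w^+\rangle\ge-\|\psi\|\big((w^+)^\top\mathbf{KLK}w^+\big)^{1/2}\ge-\|w^+\|^2.$$

By convexity, whatever the rule chooses,

$$\Phi(w')\ge\Phi(w^+)-\tfrac32|w^+|^{-1/2}\|w^+\|^2\ge\Phi(w^+)-24|w|^{-1/2}\|w\|^2. \tag{17}$$

*Step 4: conclusion.* We have $|w|^{-1/2}\|w\|^2\ge R^{-1/4}\|w\|^{3/2}\ge R^{-1/4}m^{-3/4}$. Combining (14), (16) and (17), the node weights satisfy

$$\mathbb E\Phi(w_{t+1})-\mathbb E\Phi(w_t)\ge R^{-1/4}m^{-3/4}-4R^{3/4}\mathcal E$$

for every $t$. Since $\Phi$ is bounded on the simplex, the right side cannot be positive. ∎

## Appendix F: Proof of Theorem 5

Fix $n$ and let $m\ge4n$. For $1\le k\le n$, put $\Pi_k=\alpha_n\cdots\alpha_{n-k+1}$.

By Lemma 3(2), partition the tree into cells with sizes in $[4k,4\Delta k]$. Fewer than $m/(4k)$ edges join different cells. So at most a fraction $1/(2k)$ of the particles sit at endpoints of such edges.

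Consider the Markov chain on particle indices whose transition laws are the columns of $\alpha_{n-k+1},\dots,\alpha_n$. Started from the uniform law, it remains uniform. It therefore stays in its cell for all $k$ steps with probability at least $1/2$. Thus the entries of $\Pi_k$ indexed by two particles in the same cell sum to at least $N/2$. There are at most $4\Delta kMN$ such entries. By Cauchy–Schwarz,

$$\|\Pi_k\|_{\mathrm F}^2\ge\frac{N}{16\Delta Mk}.$$

The signs $X_t^q$ are orthonormal, and $\mathbb E[U_n^pX_{n-k}^q]=\frac12\Pi_k^{pq}$ for particle indices $p,q$. Bessel's inequality gives

$$\mathbb E\|U_n\|^2\ge\frac14\sum_{k=1}^n\|\Pi_k\|_{\mathrm F}^2\ge\frac{N\ln n}{64\Delta M}.$$

For $t\le n$, all entries of $U_t$ are at most $(3/2)^n$. Their average $\bar U_t$ is a martingale of mean one with $\operatorname{Var}\bar U_n\le n(9/4)^n/N$. Hence $\mathbb P(\bar U_n>2)\to0$ as $m\to\infty$, while $\|U_n\|^2/N$ stays bounded. By (14),

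$$\liminf_{m\to\infty}N\mathcal E\ge\liminf_{m\to\infty}\frac{\mathbb E\big[\|U_n\|^2\,\mathbf 1\{\bar U_n\le2\}\big]}{16N}\ge\frac{\ln n}{1024\,\Delta M}.$$

Since $n$ is arbitrary, $N\mathcal E\to\infty$. ∎
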